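# The Optimal Tradeoff Between Computation and Dimension in Data-Dependent Projection for Least Square Regressions

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how much computation a linear projection needs in order to support least square regression in a given number of dimensions. Fix any upper bounds $\lambda_j$ on the covariance eigenvalues and a target excess risk $\lambda$. Let $r$ count the $\lambda_j\ge\lambda$, and let $d_i=\sum_j\min(\lambda_j/\lambda,1)^i$. PCA uses $r$ dimensions, and oblivious projection needs order $d_1$. We prove that every method with at most $cd_1$ dimensions needs $n=\Omega(d_2)$ samples, $\Omega(rd_1(1+d_1/n))$ data-dependent bits, and $\Omega(rd_1(1+d_1/n)/\log p)$ arithmetic operations to project one point of $\mathbb R^p$. The bounds are unconditional. A new projection reaches dimension $r$ at these same costs, up to constant factors, a $1\pm\varepsilon$ change in risk, and one near-linear-time sketch. Hence a constant-factor saving over oblivious projection is as expensive as the entire saving of PCA. When $d_2\ll d_1$, we also determine the cost at every intermediate dimension.**

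***Index Terms*—random projection, dimensionality reduction, least square regression, lower bounds**

## I. Introduction

Oblivious random projection (RP) is cheap to generate and to apply, but regression on its output can require many more dimensions than regression on principal components [2], [3]. Data-dependent random projections narrow this gap [4], [5]. The D²RP method of Sturges, Yang, Shafaei and Lan [1] does so by using random combinations of the training instances as projection directions, with no orthonormalization.

Those authors regard the tension between computation efficiency and dimension efficiency as inherent, and they leave its improvement as an open challenge. Their guarantee covers only unsquared training loss. It does not say whether the tension is unavoidable, or how far any method is from the best possible one.

We answer both questions for squared population risk and every eigenvalue profile. Up to constants, only two dimensions are worth using.

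| | Dimension | Samples | Data-dependent bits | Operations per point |
|---|---|---|---|---|
| Oblivious sketch | $O(d_1)$ | $0$ | $0$ | $O(p\log^3p)$ |
| Any method | $\le cd_1$ | $\Omega(d_2)$ | $\Omega(rM)$ | $\Omega(rM/\log p)$ |
| Algorithm 1 | $r$ | any $n\ge Cd_2$ | $O(rM)$ | $O(p\log^3p+rM/\log p)$ |

Here $M=d_1(1+d_1/n)$. The dependence on $n$ reveals a second tradeoff. Between $d_2$ and $d_1$ samples, more data are not needed to meet the risk target, but they make the projection proportionally cheaper to apply.

Our algorithm builds on an observation in [1]: D²RP can distort distances badly and still be useful. The distortion roughly squares the spectrum, and we exploit this to run PCA on $d_2$ samples instead of $d_1$.

## II. The Tradeoff for Least Square Regression

Let $p>10$, and fix $\lambda_1\ge\dots\ge\lambda_p>0$ and $\kappa\ge1$. Let $\mathcal P$ be the class of centered distributions on $\mathbb R^p$ whose covariance $\Sigma$ satisfies $\lambda_j(\Sigma)\le\lambda_j$ for all $j$, and for which

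$$\mathbb E e^{t^Tx}\le e^{\kappa^2t^T\Sigma t/2}\quad\text{for all }t. \tag{1}$$

A *method* receives a random seed and $n$ independent unlabeled instances, the rows of $X\in\mathbb R^{n\times p}$. It outputs $R\in\mathbb R^{p\times k}$. It may know the $\lambda_j$. For labels with regression function $\beta^Tx$, the excess risk caused by projection is

$$\mathcal E(R,\beta)=\min_w\ \mathbb E_x(\beta^Tx-w^TR^Tx)^2 .$$

The method *attains level* $t$ if, for each distribution in $\mathcal P$, some event $\mathcal A$ of probability at least $0.9$ satisfies $\mathbb E[\mathcal E(R,\beta)\mid\mathcal A]\le t$ for all $\|\beta\|\le1$. This covers guarantees in expectation as well as high-probability guarantees that are uniform in $\beta$.

We use two measures of computation.

- A method uses $S$ *gates* if $x\mapsto R^Tx$ is always computable by a circuit with $S$ gates. Each gate forms a linear combination of two earlier values, with arbitrary real coefficients, and each output is a gate. Sparse, fast-transform and factored matrices are special cases.
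- A method uses $b$ *bits* if, for each seed, $R$ takes at most $2^b$ values.

For a level $0<\lambda\le\lambda_1$, define

$$r=\#\{j:\lambda_j\ge\lambda\},\qquad d_i=\sum_j\min(\lambda_j/\lambda,1)^i,\qquad M=d_1\Big(1+\frac{d_1}{n}\Big).$$

Then $1\le r\le d_2\le d_1\le\sqrt{pd_2}$. We fix $\varepsilon\in(0,1)$, and constants $c,C>0$ depend only on $\varepsilon$ and $\kappa$. For matrices, $\|\cdot\|$ is the operator norm. In all proofs we rescale so that $\lambda=1$.

We use five known facts.

**(F1)** [6, Theorem 9.2.4]. If a vector satisfies (1) with covariance $\Gamma$, $\|\Gamma\|\le1$ and $\operatorname{tr}\Gamma\le d$, then its empirical second moment from $\ell$ samples obeys $\mathbb E\|\hat\Gamma-\Gamma\|=O_\kappa(\sqrt{d/\ell}+d/\ell)$.

**(F2)** Let $G$ have $\ell$ columns and independent centered entries, either standard Gaussian or bounded by one. Then $\mathbb E\|KG\|^2=O(\|K\|_F^2+\ell\|K\|^2)$ for fixed $K$. In the Gaussian case, $\mathbb E\|G^TWG-(\operatorname{tr}W)I\|=O(\sqrt\ell\|W\|_F+\ell\|W\|)$ for fixed symmetric $W$. Both follow from the Hanson–Wright inequality and a net [7].

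**(F3)** [8, Theorem 3.2]. An *$s$-sparse sketch* $\Pi\in\mathbb R^{m\times p}$ splits each column into $s$ equal parts, and independently places one entry $\pm s^{-1/2}$ at random in each part. It preserves all norms on a fixed subspace of dimension $d>10$ within $1\pm\delta$, with probability $1-\zeta$, provided $m\ge C_\delta(d+\log(1/\zeta))$ and $s\ge C_\delta\log^3(d/\zeta)$.

**(F4)** [9, Theorem 1]. For $K\in\mathbb R^{\ell\times\ell}$, $O(\delta^{-1}\log\ell)$ steps of randomized subspace iteration give an orthonormal $V\in\mathbb R^{\ell\times r}$ with $\|(I-VV^T)K\|\le(1+\delta)\sigma_{r+1}(K)$, with probability $0.99$.

**(F5)** Warren's bound [10, Corollary 2.1]. Any $h\ge v$ polynomials of degree at most $d$ in $v$ real variables have at most $(8edh/v)^v$ sign patterns.

### A. Reaching the Dimension of PCA

---

**Algorithm 1** Projection Generation

**Input:** instances $x_1,\dots,x_n$; rank $r$; a large constant $C_1$. Put $\ell=\lfloor n/2\rfloor$.

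1. *Sketch.* Set $m=\lceil C_1M\rceil$ and $s=\min(m,\lceil C_1\log^3p\rceil)$. Round $m$ up to a multiple of $s$, and draw an $s$-sparse sketch $\Pi$.
2. *Split.* Set $F=\ell^{-1/2}\Pi[x_1,\dots,x_\ell]$ and $F'=\ell^{-1/2}\Pi[x_{\ell+1},\dots,x_{2\ell}]$.
3. *Run PCA on the distorted features.* Obtain $V$ by applying (F4) to $F^TF'$. Do not orthonormalize $F$.
4. *Round.* Take an orthonormal $Q\in\mathbb R^{m\times r}$ whose range contains that of $FV$. Round each entry of $\sqrt m\,Q$ to an adjacent integer, independently and without bias, to obtain $N$.

**Output:** $R=\Pi^TN$.

---

**Theorem II.1.** *Each of the following holds with probability at least $0.95$, for every distribution in $\mathcal P$.*

*(a) An oblivious projection with at most $Cd_1$ dimensions and $Cp\log^3p$ gates has $\sup_{\|\beta\|\le1}\mathcal E(R,\beta)\le\lambda$.*

*(b) If $n\ge Cd_2$, Algorithm 1 has dimension $r$ and $\sup_{\|\beta\|\le1}\mathcal E(R,\beta)\le(1+\varepsilon)\lambda$.*

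*Algorithm 1 always uses at most $CrM$ bits and $C(p\log^3p+rM/\log p)$ gates. After surplus samples are discarded, its generation time is $O(\min(n,d_1)\,p\log^3p+rd_1^2\log p)$.*

*Proof.* Choose $\delta$ small in terms of $\varepsilon$, and then $C_1$ large. Assume $n\ge C_1d_2$. In Steps 1–4, $O(\cdot)$ hides only dependence on $\kappa$. Apart from (F4), each probabilistic estimate is taken with failure probability $0.001$, using Markov's inequality where needed.

Write $x=\Sigma^{1/2}g$, where $g$ is isotropic and satisfies (1). If $\Sigma$ is singular, complete $g$ with independent Gaussian coordinates. Orthogonal projection gives

$$\sup_{\|\beta\|\le1}\mathcal E(R,\beta)=\max\{a^T\Sigma a:\ \|a\|\le1,\ R^T\Sigma^{1/2}a=0\}. \tag{2}$$

Put $d(\Gamma)=\sum_j\min(\lambda_j(\Gamma),1)$, which is concave in $\Gamma\succeq0$. Write $\hat\Gamma\approx\Gamma$ if $\pm(\hat\Gamma-\Gamma)\preceq\delta(\Gamma+I)$. Applying (F1) after multiplication by $(\Gamma+I)^{-1/2}$ shows that $O(d(\Gamma)/\delta^2)$ samples give $\hat\Gamma\approx\Gamma$.

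*Step 1: the sketch.* Let $A=\Pi\Sigma^{1/2}$ and $T=A^TA$. We claim

$$T\approx\Sigma,\qquad d(T)=O(d_1),\qquad d(T^2)=O(n/C_1). \tag{3}$$

If $s=m$, then $T$ is an empirical second moment of sign vectors multiplied by $\Sigma^{1/2}$, so (F1) gives the first claim.

Otherwise we use the blocking argument of [11]. Split the ordered eigenvectors of $K=\Sigma^{1/2}(\Sigma+I)^{-1/2}$ into blocks of size $\lceil d_1\rceil$. Let $t_i$ be the largest eigenvalue in block $i$. Then $\sum t_i^2\le1+\|K\|_F^2/d_1\le2$. By (F3) and a union bound, $\Pi$ preserves squared norms within $1\pm\delta/2$ on the span of every pair of blocks. If $a_i$ denotes the component of $a$ in block $i$, then

$$|a^TK(\Pi^T\Pi-I)Ka|\le\frac\delta2\Big(\sum_it_i\|a_i\|\Big)^2\le\delta\|a\|^2 .$$

This is $T\approx\Sigma$. It needs only $m\ge C_1d_1$, so (2) with $R=\Pi^T$ proves (a).

The second claim follows from $\mathbb ET=\Sigma$ and concavity. For the third, let $\Sigma_0$ be $\Sigma$ with its top $r$ eigenvalues set to zero. The matrix $\Pi^T\Pi-I$ has zero diagonal, and its entries above the diagonal are centered and uncorrelated with variance $1/m$. Therefore

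$$\mathbb E\,d(T^2)\le r+\mathbb E\|\Sigma_0^{1/2}\Pi^T\Pi\Sigma_0^{1/2}\|_F^2\le r+\|\Sigma_0\|_F^2+\frac{2(\operatorname{tr}\Sigma_0)^2}{m}\le d_2+\frac{2d_1^2}{m}\le\frac{3n}{C_1}.$$

*Step 2: squaring the spectrum.* Let $J=F^TA$. Then $J^TJ$ is the empirical second moment of $Tg_1,\dots,Tg_\ell$. By (3) and concavity, $J^TJ\approx T^2$ and $d(J^TJ)=O(n/C_1)$.

Given $\Pi$ and $F$, the feature vector $F^T\Pi x=Jg$ has covariance $JJ^T$. Its empirical second moment on the second half of the sample is $\hat\Gamma=(F^TF')(F^TF')^T$. Since $d(JJ^T)=d(J^TJ)$, we get $\hat\Gamma\approx JJ^T$.

Starting from $\lambda_{r+1}(\Sigma)\le1$, the three approximations give $\lambda_{r+1}(\hat\Gamma)\le1+O(\delta)$. Now (F4) and $JJ^T\preceq(\hat\Gamma+\delta I)/(1-\delta)$ give $\|(I-VV^T)J\|^2\le1+O(\delta)$. For every $a$,

$$2\|Aa\|^2\le\|Ta\|^2+\|a\|^2\le\frac{\|Ja\|^2+\|a\|^2}{1-\delta}\le(2+O(\delta))\|a\|^2+2\|V^TJa\|^2 .$$

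With $R_0=FV$, this yields

$$\|Aa\|\le(1+O(\delta))\|a\|+\|R_0^TAa\|. \tag{4}$$

*Step 3: passing to an orthonormal basis.* The norm of $R_0$ can be arbitrarily large, so (4) cannot yet withstand coarse rounding.

Let $H$ project onto the eigenvectors of $AA^T$ with eigenvalue at least one. The covariance of $(I-H)Ag$ has norm at most one and trace at most $d(T)$. By (F1), $\|(I-H)F\|\le\mu/2$ for some $\mu\ge2$ with $\mu^2=O(1+d_1/n)$.

Let $Q_1$ consist of the left singular vectors of $R_0$ with singular value at least $\mu$. Then $\|(I-H)Q_1\|\le1/2$, so $Q_1^THQ_1\succeq\frac34I$. Given $a$, set

$$u=HQ_1(Q_1^THQ_1)^{-1}Q_1^TAa .$$

We have $\|u\|\le2\|Q^TAa\|$. Since $u$ lies in the range of $H$, we can write $u=Aa'$ with $\|a'\|\le\|u\|$. Also $Q_1^TA(a-a')=0$, which gives

$$\|R_0^TA(a-a')\|\le\mu\|Q^TA(a-a')\|\le3\mu\|Q^TAa\|.$$

Applying (4) to $a-a'$ and using the triangle inequality,

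$$\|Aa\|\le(1+O(\delta))\|a\|+6\mu\|Q^TAa\|. \tag{5}$$

*Step 4: rounding.* The entries of $E=N/\sqrt m-Q$ are conditionally independent, centered, and bounded by $m^{-1/2}$. The matrix $A(T+I)^{-1/2}$ has norm at most one and squared Frobenius norm at most $d(T)$. By (F2),

$$6\mu\|E^TA(T+I)^{-1/2}\|=O\big(\mu\sqrt{d_1/m}\big)=O(C_1^{-1/2})\le\delta .$$

If $N^TAa=0$, then $Q^TAa=-E^TAa$, so the last term of (5) is at most $\delta(\|Aa\|+\|a\|)$. Hence $\|Aa\|\le(1+O(\delta))\|a\|$. Together with $T\approx\Sigma$ and (2), this proves the risk bound.

*Step 5: costs.* The absolute values of the entries of $N$ sum to at most $2rm$. There are at most $2^{rm}\binom{3rm}{rm}\le16^{rm}$ such matrices, which bounds the bits.

Computing $y=\Pi x$ takes $O(p\log^3p)$ gates, and $r\le m=O(p)$. For $N^Ty$ we adapt the mailman algorithm [12]. Split the columns of $N$ into groups of $t=\max(1,\lfloor\frac13\log_8p\rfloor)$. Within a group, a row of $\ell_1$ norm $h$ is a sum of $\lceil h/t\rceil$ integer vectors of $\ell_1$ norm at most $t$. There are at most $2^t\binom{2t}{t}\le8^t$ such vectors.

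For each such vector, add up the $y_j$ whose rows use it, with multiplicity. Then form the $t$ outputs from these sums. The total number of gates is at most

$$\lceil r/t\rceil(m+t8^t)+2rm/t=O(p+rm/\log p).$$

The last estimate uses $rp^{1/3}\le p$ if $r\le p^{2/3}$, and $rp^{1/3}\le rm/p^{1/3}$ otherwise.

Finally, keep at most $\lceil C_1d_1\rceil$ samples. This changes $M$ by a constant factor and gives $nm=O(d_1^2)$. Sketching takes $O(np\log^3p)$ time. Each of the $O(\log p)$ iterations takes $O(nmr)$ time when $F^TF'$ is kept in factored form, and so does the last line of the algorithm. □

### B. Every Smaller Saving Costs as Much

One might hope that a dimension far above $r$ but below $d_1$ could be reached more cheaply. The next theorem rules this out.

**Theorem II.2.** *Suppose a method with $k\le cd_1$ dimensions attains level $(1-\varepsilon)\lambda$. Then $k\ge\varepsilon r$, and*

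$$n\ge cd_2,\qquad b\ge c\,rM,\qquad S\ge c\,\frac{rM}{\log p}.$$

*It must also read at least $cd_1^2$ entries of $X$ in the worst case, even if it chooses them adaptively. The bounds on $k$ and $n$ already hold for Gaussian data.*

We prove a more precise lemma, which we will use again in Section II-C. Choose $\gamma$ small in terms of $\varepsilon$, then $c_0$ small in terms of $\gamma$, and then $c$ smaller still. We write $o(1)$ for quantities that these choices make smaller than any prescribed function of $\varepsilon$, uniformly in all other parameters. With $\lambda=1$, put $D=\sum_j\min(\lambda_j,\gamma)$. Then

$$\max(\gamma d_1,\ d_1-d_2/\gamma)\le D\le d_1. \tag{6}$$

**Lemma II.3.** *Let $q$ be an integer with $1\le q\le c_0D$. Let $1\le\theta\le\min(\lambda_q,8/\varepsilon)$, and suppose*

$$1/\theta+k/D\le1+\varepsilon/4. \tag{7}$$

*Any $k$-dimensional method attaining level $1-\varepsilon$ has $n\ge cd_2$, $b\ge cqM$ and $S\ge cqM/\log p$, and reads at least $cd_1^2$ entries.*

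*Proof.* The hypotheses give $q\le r$, $k\le2D$ and $D\ge1/c_0$.

We will draw a random distribution and random target vectors. Call the draw *valid* if the distribution is in $\mathcal P$ and the targets have norm at most one. Let $\bar{\mathcal E}$ be the average of $\mathcal E(R,\cdot)$ over the targets. Attainment of level $1-\varepsilon$ is contradicted if

$$\Pr[\text{the draw is valid and }\bar{\mathcal E}\ge1-\varepsilon/2]\ge1-\varepsilon/4. \tag{8}$$

Indeed, integrate $\bar{\mathcal E}-(1-\varepsilon)$ over the event that the draw is valid and $\mathcal A$ occurs. Attainment makes the integral nonpositive, while (8) makes it at least $\frac\varepsilon2(0.9-\frac\varepsilon4)-\frac\varepsilon4>0$.

*Step 1: samples.* Let $W=\operatorname{diag}(\min(\lambda_j,\gamma))_{j\ge2}$ and $\Lambda=\operatorname{diag}(\theta,W)$. Draw a Haar orthogonal matrix $O$, and take $x\sim N(0,O\Lambda O^T)$ and $\beta=Oe_1$. This draw is always valid. Put

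$$D_1=\operatorname{tr}W=D-\gamma,\qquad D_2=\operatorname{tr}W^2\ge\gamma^2(d_2-1).$$

Suppose $n<cd_2$. Either $n=0$ or $d_2>1/c$. In both cases $n/D_2\le2c/\gamma^2$ and $n\le D$. In particular, $n+k\le3\gamma p\le p-1$.

Write $X^T=O\Lambda^{1/2}G$ with $G$ standard Gaussian, and let $L=\operatorname{range}(\Lambda^{1/2}G)$. Replace $O$ by $OO'$, where $O'$ is uniform among orthogonal maps fixing $L$ pointwise. This changes neither $X$ nor the law of $(O,G)$. It rotates the component of $O^TR$ in $L^\perp$ uniformly. We may therefore assume

$$\operatorname{range}(O^TR)\subseteq\operatorname{range}[\Lambda^{1/2}G,\ G'],$$

where $G'\in\mathbb R^{p\times k}$ is an independent standard Gaussian matrix. Consequently, $\mathcal E(R,\beta)$ is at least $\theta$ times the squared distance from $e_1$ to the range of

$$\big[\Lambda G/\sqrt{D_2},\ \ \Lambda^{1/2}G'/\sqrt{D_1}\big].$$

Let $a^T$ be the first row of this matrix, and let $Y=[Y_1,Y_2]$ be its remaining rows. The Sherman–Morrison formula gives

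$$\mathcal E(R,\beta)\ge\frac{\theta}{1+a^T(Y^TY)^{-1}a}. \tag{9}$$

Since $\|W\|\le\gamma$, (F2) shows that $Y_1^TY_1$ and $Y_2^TY_2$ are each within $O(\sqrt\gamma)$ of the identity in expected norm. Given $Y_1$, it also bounds the expected norm of $Y_1^TY_2$ by

$$O\big(\sqrt\gamma\,\|Y_1\|(\sqrt n+\sqrt k)/\sqrt{D_1}\big)=O(\sqrt\gamma\,\|Y_1\|).$$

Moreover, $\|a\|^2/\theta$ is distributed as $\theta\chi_n^2/D_2+\chi_k^2/D_1$. Thus, with probability $1-o(1)$, we have $Y^TY\succeq(1-o(1))I$ and $\|a\|^2/\theta\le k/D+o(1)$. Now (7) and (9) imply (8). Hence $n\ge cd_2$.

*Step 2: a planted instance.* Redefine $W$ as $\operatorname{diag}(\min(\lambda_j,\gamma))_{j>q}$, padded with $q$ zeros. Then $\operatorname{tr}W=D-q\gamma=(1-o(1))D$. Put

$$\tau=(1-2\gamma)\theta/\operatorname{tr}W,$$

so that $\tau=o(1)$ and $\tau\le C/d_1$. Let $\Theta\in\mathbb R^{p\times q}$ have independent $N(0,\tau)$ entries. Define

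$$\tilde x=\Theta z+\xi,\qquad x=W^{1/2}\tilde x,\qquad U=W^{1/2}\Theta,\qquad\beta_i=Ue_i/\sqrt\theta .$$

Here $z$ is uniform on $\{\pm1\}^q$, and $\xi\sim N(0,I_p)$ is independent of it. Given $\Theta$, the vector $x$ satisfies (1) with covariance $\Sigma=UU^T+W$.

By (F2) and $q\le c_0D$, with probability $1-o(1)$ we have $\|U^TU-(1-2\gamma)\theta I\|\le\gamma\theta$. On this event $\|\beta_i\|\le1$ and $\|\Sigma\|\le\theta\le\lambda_q$. Also $\lambda_{q+j}(\Sigma)\le\lambda_j(W)\le\lambda_{q+j}$, so the draw is valid. On the same event,

$$\mathbb E_{z,\xi}(\beta_i^Tx-\sqrt\theta z_i)^2\le9\gamma^2\theta+\gamma\le4\gamma\theta .$$

Let $P$ be the orthogonal projector onto $\operatorname{range}(W^{1/2}R)$. Every linear predictor based on $R^Tx$ has the form $v^T\tilde x$ with $Pv=v$, and

$$\mathbb E_{z,\xi}(z_i-v^T\tilde x)^2\ge(1-v^T\Theta e_i)^2+\|v\|^2\ge\frac1{1+\|P\Theta e_i\|^2}.$$

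The triangle inequality in $L^2$ and Jensen's inequality now give

$$\bar{\mathcal E}\ge\Big(\frac1\theta+\frac{\|P\Theta\|_F^2}{q\theta}\Big)^{-1}-4\theta\sqrt\gamma .$$

Since $\tau k/\theta\le k/D+o(1)$, we obtain (8), and hence a contradiction, whenever

$$\|P\Theta\|_F\le\sqrt{\tau kq}+o(1)\sqrt q\quad\text{with probability }1-o(1). \tag{10}$$

*Step 3: what the data reveal.* Let $Z\in\{\pm1\}^{n\times q}$ contain the latent vectors of the sample, and let $\tilde X$ contain the vectors $\tilde x$. Condition on the seed, on $Z$, and on the entries of $\tilde X$ at the positions the method reads. These determine $P$.

Let $I_j$ be the set of rows read in column $j$. Adaptive selection does not change the likelihood. The rows of $\Theta$ are therefore conditionally independent Gaussians, with covariances

$$\Gamma_j=\Big(\tau^{-1}I+\sum_{i\in I_j}Z_{i\cdot}^TZ_{i\cdot}\Big)^{-1}\preceq\tau I .$$

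Let $\hat\Theta$ be the conditional mean. Gaussian concentration gives $\|P(\Theta-\hat\Theta)\|_F\le\sqrt\tau(\sqrt{kq}+t)$ with probability at least $1-e^{-t^2/2}$. If $\mathbb E\|P\hat\Theta\|_F^2\le c_0q$, Markov's inequality would give (10). Hence

$$\mathbb E\|P\hat\Theta\|_F^2\ge c_0q. \tag{11}$$

On the other hand,

$$\mathbb E\|\hat\Theta\|_F^2=\mathbb E\sum_j\operatorname{tr}(\tau I-\Gamma_j)\le\tau^2q\,\mathbb E\sum_j|I_j| .$$

So the method reads at least $c_0/\tau^2\ge cd_1^2$ entries.

*Step 4: counting projections.* We claim that, for each seed, all possible $P$ lie within operator distance $1/p$ of a set of at most $e^h$ projectors of rank at most $k$. For a $b$-bit method, $h=b$ suffices.

For circuits, we show that $h=CS\log p$ suffices. We may assume $S\le p^2$, since Step 1 gives $qM\le Cp^2$. Fix the wiring. Also fix a set of output gates whose columns in $W^{1/2}R$ form a basis $B$ of its range. There are at most $(p+S)^{2S}2^S$ choices.

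The entries of $B$ are polynomials of degree at most $S$ in the $2S$ gate coefficients. Since $P=B(B^TB)^{-1}B^T$, each expression

$$\det(B^TB)\,(P_{ij}-t),\qquad t\in p^{-2}\mathbb Z\cap[-1,1],$$

is a polynomial of degree at most $2kS$. By (F5), these polynomials have $p^{O(S)}$ sign patterns. Two projectors with the same pattern differ by at most $p^{-2}$ entrywise, and hence by at most $1/p$ in operator norm. Choosing one projector per pattern proves the claim. No bound on the coefficients or on the conditioning of $B$ is needed.

*Step 5: bits and gates.* For standard Gaussian $G\in\mathbb R^{p\times q}$, concentration and a union bound give

$$\sup_P\|PG\|_F\le\sqrt{kq}+\Delta,\qquad\Delta\ge0,\qquad\mathbb E\Delta^2=O(h+1). \tag{12}$$

The supremum is over the projectors possible for a fixed seed. The approximation in Step 4 contributes at most $\|G\|_F/p$, whose second moment is at most one.

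First apply (12) to $G=\Theta/\sqrt\tau$. If $\tau h\le c_0q$, we get (10). Therefore

$$h\ge c_0q/\tau\ge cqd_1. \tag{13}$$

Next use (11), treating every entry as read. Given $Z$ and the seed, the rows of $\hat\Theta$ are independent centered Gaussians with covariance

$$K=\tau^2Z^TZ(I+\tau Z^TZ)^{-1}\preceq\tau^2\|Z\|^2I .$$

So $\hat\Theta=GK^{1/2}$, with $G$ standard Gaussian and independent of $Z$ and the seed. By (11), (12) and (F2),

$$c_0q\le\tau^2\,\mathbb E\|Z\|^2\ \mathbb E\sup_P\|PG\|_F^2\le C\tau^2(n+q)(kq+h+1)\le\frac{Cnh}{d_1^2}.$$

The last inequality uses $q\le d_2\le Cn$ from Step 1, and $kq+1\le Ch$ from (13). Thus $h\ge cqd_1^2/n$. Combining this with (13) gives $h\ge cqM$, which proves both remaining bounds. □

*Proof of Theorem II.2.* Take Gaussian data with covariance $\operatorname{diag}(\min(\lambda_j,1))$. Every $k$-dimensional $R$ has $\sum_{i\le r}\mathcal E(R,e_i)\ge r-k$, so $k\ge\varepsilon r$. By (6) and $k\le cd_1$, we then have $r\le c_0D$ and $k/D\le\varepsilon/4$. Apply Lemma II.3 with $q=r$ and $\theta=1$. □

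The proof explains the form of $M$. Each principal direction costs about $d_1$ bits to locate. With $n<d_1$ samples, a stored bit is worth only about $n/d_1$ of a bit of knowledge about that direction.

### C. The Cost at Every Dimension

The preceding theorems leave a constant-factor window around $d_1$. We close it when $d_2\ll d_1$, which is the only regime where D²RP can improve on RP by a large factor (see Section III-B). Define

$$r_k=\#\Big\{j:\ \frac{\lambda}{\lambda_j}+\frac{k}{d_1}\le1\Big\}.$$

**Theorem II.4.** *Suppose $d_2\le cd_1$ and $0\le k\le p$.*

*(a) Level $(1+\varepsilon)\lambda$ is attainable in $k+r_k$ dimensions. If $r_k=0$, no data are needed. Otherwise, any $n\ge Cd_2$ suffices, with $Cr_kM$ bits and $C(p\log^3p+r_kM/\log p)$ gates.*

*(b) If $r_k\ge1$, every method attaining level $(1-\varepsilon)\lambda$ in $k+r_k$ dimensions has $n\ge cd_2$, $b\ge cr_kM$ and $S\ge cr_kM/\log p$.*

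*Proof.* For (b), take $q=r_k$ and $\theta=\min(\lambda_q,8/\varepsilon)$. By (6), $D\ge(1-c/\gamma)d_1$, and we have $q\le d_2\le cd_1$. For small $c$, Lemma II.3 applies with dimension $k+r_k$.

For (a), choose $\delta$ small, then $L$ large, then $c$ small. Let $\lambda'=1/(1-k/d_1)_+\in[1,\infty]$. Exactly $r_k$ of the $\lambda_j$ are at least $\lambda'$. If $r_k\ge1$, run Algorithm 1 at level $\lambda'$ with accuracy $\delta$. Its costs are as claimed, because $d_1$ and $d_2$ decrease as the level rises.

If $\min(\lambda',\lambda_1)>L$, also append the sketch of Theorem II.1(a) at level $L$. It uses $k_1\le C(r+d_1/L)\le\delta d_1\le k$ dimensions. Otherwise put $k_1=0$.

Let $\Sigma'\preceq\Sigma$ be the covariance of the residual of $x$ after linear regression on the features chosen so far. With probability at least $0.9$, $\|\Sigma'\|\le(1+\delta)\min(\lambda',L)$. On this event,

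$$v:=\operatorname{tr}\Sigma'+\|\Sigma'\|\le d_1+2L(r+1)\le(1+\delta)d_1 .$$

If $k_2=k-k_1>0$, append an independent $1$-sparse sketch $\Pi_0$ with $k_2$ rows. The second moments of $\Pi_0^T\Pi_0-I$ give, for $\|\beta\|\le1$,

$$\begin{aligned}
\mathbb E_{\Pi_0}\mathcal E(R,\beta)&\le\min_t\mathbb E\|\Sigma'^{1/2}(\beta-t\Pi_0^T\Pi_0\beta)\|^2\\
&\le\min_t\Big[(1-t)^2\|\Sigma'\|+\frac{t^2v}{k_2}\Big]=\Big(\frac1{\|\Sigma'\|}+\frac{k_2}{v}\Big)^{-1}.
\end{aligned}$$

The final bound also holds when $k_2=0$. Since $1/\lambda'+k_2/d_1\ge1-\delta$, it is at most $(1+\delta)/(1-\delta)\le1+\varepsilon$. □

For example, if $\lambda_r\ge100\lambda$, then $r_k=r$ for all $k\le0.99d_1$. Saving one percent of the oblivious dimension then costs as much as reaching dimension $r$, up to constants.

Some gaps remain. The results are minimax over $\mathcal P$, concern label-independent linear projections, and compare the levels $(1\pm\varepsilon)\lambda$. The gate bounds match only up to the additive $p\log^3p$, and they do not cover batching by fast matrix multiplication. Generation time alone is not determined: we place it between $\Omega(d_1^2)$ and $\tilde O(pd_2+rd_1^2)$.

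### D. Comparison with Prior Work

Risk analyses of RP and adaptive sketches [1]–[5] study specified families of projections. Epperly and Webber [13] give sharp bounds for sketch-and-solve and randomized low-rank approximation with oblivious embeddings. Matrix-vector lower bounds [14] count the queries needed to find a low-rank approximation. Theorem II.2 instead bounds the cost of applying any learned projection, however it was found, and allows its dimension to be far larger than $r$. Magdon-Ismail and Boutsidis [15] bound the sparsity of encoders that approximate PCA in Frobenius norm. Their model does not include general circuits or sample size.

Sketching before PCA is a known idea [11], [16], as is using unnormalized similarities as features [17]. Sums of squared eigenvalues already appear in analyses of benign overfitting and principal component regression [18], [19]. Theorem II.1 adds simultaneous optimality in dimension, samples, bits and gates, with no restriction on the leading eigenvalues.

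The closest precedent we know for the $1/n$ factor is the memorization tradeoff of Feldman, Kornowski and Lyu [20], proved for binary cluster classification by strong data processing inequalities. Step 5 of Lemma II.3 expresses a similar principle through the posterior mean. Counting sign patterns, as in Step 4, is classical [10]. To our knowledge, the joint tradeoff in Theorems II.1, II.2 and II.4 is new.

## III. Two More Applications

### A. Kernel Regression

Suppose a centered feature vector $\phi(x)$, of any finite dimension, has its distribution in $\mathcal P$. Run lines 2 and 3 of Algorithm 1 with $\Pi=I$. They use only kernel values. By (2) and (4), the $r$ features $V^T(K(x_i,x))_{i\le\ell}$ attain level $(1+\varepsilon)\lambda$ with $\ell=O(d_2)$ random landmarks. Theorem II.2 shows that $\Omega(d_2)$ random landmarks are necessary for level $(1-\varepsilon)\lambda$. Leverage-score Nyström guarantees [21] use at least order $d_1$ landmarks, although they do not need assumption (1).

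### B. Ensemble Regression

Any weighted average of linear predictors on projections $R_1,\dots,R_t$, as in [1], [22], is a linear predictor on $[R_1,\dots,R_t]$. Our lower bounds therefore apply to ensembles, with $k$ equal to the total dimension.

For D²RP, the concatenated matrix is $X^TG$ with $G$ Gaussian. On Gaussian data, its range has the same law as the span of $\min(k,n)$ fresh instances. Applying Theorem II.2 to that span gives $\min(k,n)\ge cd_2$. So neither D²RP nor its ensembles can attain level $(1-\varepsilon)\lambda$ with total dimension below $cd_2$. The same holds for the Gaussian version of [4], which has the same range.

## IV. A Worked Example

Let $\lambda_j=j^{-\alpha}$ with fixed $0<\alpha<1/2$, and let $\lambda=r^{-\alpha}$. Then

$$d_1\asymp r^\alpha p^{1-\alpha},\qquad d_2\asymp r^{2\alpha}p^{1-2\alpha},\qquad r_k=\big\lfloor r(1-k/d_1)_+^{1/\alpha}\big\rfloor .$$

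For $\alpha=1/4$ and $r=\sqrt p$, the orders of magnitude are as follows.

| Method | Dimension | Samples | Operations per point |
|---|---|---|---|
| Oblivious sketch | $p^{7/8}$ | $0$ | $p\log^3p$ |
| D²RP, applied as a dense matrix | $\gtrsim p^{3/4}$ | $\gtrsim p^{3/4}$ | $\gtrsim p^{7/4}$ |
| Algorithm 1, fewest samples | $p^{1/2}$ | $p^{3/4}$ | $p^{3/2}/\log p$ |
| Algorithm 1, ample samples | $p^{1/2}$ | $p^{7/8}$ | $p^{11/8}/\log p$ |

For their sample sizes, the last two operation counts are optimal up to constants among all methods of dimension at most $cp^{7/8}$. Here $pd_2\asymp d_1^2$, so the third method also reads an optimal number of data entries.

## V. Conclusion and Future Work

The tradeoff raised in [1] is unavoidable, and up to constants it is a single step. Once the dimension falls below a constant fraction of the oblivious one, a projection needs order $d_2$ samples and $rd_1(1+d_1/n)$ bits, with a corresponding number of operations. Those resources already suffice for the dimension of PCA. Open problems include the exact generation time, the dependence on $\varepsilon$, the shape of the transition when $d_2\asymp d_1$, and extensions to heavy-tailed data and nonlinear feature maps.

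## References

[1] J. Sturges, L. Yang, S. Shafaei, and C. Lan, "Efficient data-dependent random projection for least square regressions," *ICASSP*, 2025.

[2] O. Maillard and R. Munos, "Compressed least-squares regression," *NeurIPS*, 2009.

[3] M. Slawski, "On principal components regression, random projections, and column subsampling," arXiv:1709.08104.

[4] Y. Xu, H. Yang, L. Zhang, and T. Yang, "Efficient non-oblivious randomized reduction for risk minimization with improved excess risk guarantee," *AAAI*, 2017.

[5] J. Lacotte and M. Pilanci, "Adaptive and oblivious randomized subspace methods for high-dimensional optimization: Sharp analysis and lower bounds," arXiv:2012.07054.

[6] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[7] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electronic Communications in Probability*, vol. 18, 2013.

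[8] S. Chenakkod, M. Dereziński, and X. Dong, "Optimal oblivious subspace embeddings with near-optimal sparsity," arXiv:2411.08773.

[9] C. Musco and C. Musco, "Randomized block Krylov methods for stronger and faster approximate singular value decomposition," *NeurIPS*, 2015.

[10] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, vol. 18, 1995.

[11] M. B. Cohen, J. Nelson, and D. P. Woodruff, "Optimal approximate matrix product in terms of stable rank," *ICALP*, 2016.

[12] E. Liberty and S. W. Zucker, "The mailman algorithm: A note on matrix–vector multiplication," *Information Processing Letters*, vol. 109, 2009.

[13] E. N. Epperly and R. J. Webber, "Sharp analysis of sketched least squares and randomized low-rank approximation," arXiv:2605.19096.

[14] H. Zhang *et al.*, "Matrix-vector complexity of low-rank approximation," arXiv:2609.35840.

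[15] M. Magdon-Ismail and C. Boutsidis, "Optimal sparse linear auto-encoders and sparse PCA," arXiv:1502.06626.

[16] L. Mor-Yosef and H. Avron, "Sketching for principal component regression," arXiv:1803.02661.

[17] M.-F. Balcan, A. Blum, and S. Vempala, "Kernels as features: On kernels, margins, and low-dimensional mappings," *Machine Learning*, vol. 65, 2006.

[18] P. L. Bartlett, P. M. Long, G. Lugosi, and A. Tsigler, "Benign overfitting in linear regression," *PNAS*, vol. 117, 2020.

[19] L. Hucker and M. Wahl, "A note on the prediction error of principal component regression in high dimensions," arXiv:2212.04959.

[20] V. Feldman, G. Kornowski, and X. Lyu, "Trade-offs in data memorization via strong data processing inequalities," arXiv:2506.01855.

[21] A. El Alaoui and M. W. Mahoney, "Fast randomized kernel ridge regression with statistical guarantees," *NeurIPS*, 2015.

[22] G.-A. Thanei, C. Heinze, and N. Meinshausen, "Random projections for large-scale regression," in *Big and Complex Data Analysis*, 2017.
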